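\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{url}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ord}{\operatorname{ord}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\title{Straight switching lines in a two-dimensional ruin problem\\ with correlated Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two insurance companies with correlated Brownian endowments share a positive total drift and maximize the probability that both survive. Grandits and Klein found two settings in which the optimal transfers switch along a straight line. We determine how far this can be extended. For correlation in $(-1,1)$ and positive maximal drift rates, the optimal switching curve contains no straight segment, except in the symmetric model and in one further family, which we solve explicitly. For correlation $-1$ and different diffusion coefficients, switching along any fixed ray from the origin achieves only an exponentially small fraction of the optimal survival probability when the endowments are scaled to zero. Under the transfer bounds of Grandits and Klein, their two settings are therefore the only ones in which a rule built from finitely many lines is optimal for all endowments.
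\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{l@{ : }p{9.5cm}}
{\itshape 2020 MSC} & Primary 93E20, 35R35, Secondary 91G05, 60J65.\\
{\itshape Keywords} & Ruin probabilities, Collaboration, Push-bottom strategy, Free boundary, Brownian motion in a wedge.
\end{tabular}
\end{center}

\section*{Introduction}

We study two insurance companies whose endowments are driven by Brownian motions with correlation $\rho$ and diffusion coefficients $\sigma_1,\sigma_2$. By means of transfer payments they divide a fixed total drift between them, where company $i$ can receive at most the rate $m_i>0$. Their goal is that neither of them is ever ruined.

Grandits and Klein \cite{GK} showed that in the symmetric model, $\sigma_1=\sigma_2$ and $m_1=m_2$, the push-bottom strategy is optimal for every $\rho$: all support goes to the poorer company. For $\rho=1$ and a particular choice of the bounds they also treat $\sigma_1\neq\sigma_2$, and then the diagonal is replaced by the line $x/\sigma_1=y/\sigma_2$. Thus correlation alone does not move the switching line, and in their second setting asymmetry merely tilts it. This suggests a common generalization in which some line, or at least some polygon, is optimal.

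We prove that there is no such generalization, and we find all exceptions for $|\rho|<1$. The optimal switching curve contains a straight segment if and only if the model is symmetric or
\[
\rho=0\quad\text{and}\quad m_1/\sigma_1^2=m_2/\sigma_2^2 .
\]
In this second family push-bottom is exactly optimal, however different the diffusion coefficients are, and the value function is explicit. In all other cases with $|\rho|<1$, every rule built from finitely many lines is strictly suboptimal from every initial point. For $\rho=-1$ and $\sigma_1\ne\sigma_2$ we show that switching along a ray from the origin loses an unbounded factor in the survival probability.

The idea for $|\rho|<1$ is the following. A straight piece of the switching curve extends to a ray, which cuts the state space into two sectors. Each sector prescribes the poles of the Laplace transform of the value function along the ray, and we show that the two prescriptions contradict each other outside the two families.

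The problem goes back to McKean and Shepp \cite{MS}. They, and Grandits \cite{G19} for other transfer bounds, solve the symmetric model with $\rho=0$. Different diffusion coefficients with $\rho=0$ are considered by Grandits, who describes topological properties of the two control regions and their separating curve in \cite{Gtop} and constructs an approximately optimal strategy for one small volatility in \cite{Gsing}. In \cite{AHK} the diffusion rates are controlled as well. We know of no earlier result that decides when the curve is straight, and of no exact solution with fixed $\sigma_1\neq\sigma_2$ and $|\rho|<1$.

Our treatment of a single sector is borrowed from the kernel method for reflected Brownian motion in a wedge, in which the kernel is uniformized and the Laplace transform is continued by a difference equation, see \cite{BM,EFH,FF}. The special role of an integer corner exponent is known there from \cite{DM,FF}. What we add is the comparison of two sectors with different kernels. Analyticity of the switching curve is obtained by the method of Kinderlehrer, Nirenberg and Spruck \cite{KNS}.

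\medskip
Section \ref{sec:model} describes the model, and Section \ref{sec:curve} collects preparatory facts on the switching curve. The exceptional family is solved in Section \ref{sec:zero}. Section \ref{sec:main} leads to the main result, Theorem \ref{main}. Section \ref{sec:neg} deals with $\rho=-1$ and draws the conclusion for the model of \cite{GK}.

\section{Model}\label{sec:model}

Let $W,\widehat W$ be standard Brownian motions with correlation $\rho\in[-1,1]$. Throughout we assume
\begin{equation}\label{standing}
\sigma_1,\sigma_2,\bar\mu,m_1,m_2>0,\qquad m_1+m_2>\bar\mu .
\end{equation}
For $(x,y)\in Q=(0,\infty)^2$ the endowments are
\[
X_t=x+\sigma_1W_t+\int_0^tu_s\,ds,\qquad Y_t=y+\sigma_2\widehat W_t+\int_0^t(\bar\mu-u_s)\,ds,
\]
where the control $u$ is progressively measurable for the Brownian filtration and takes values in $[\bar\mu-m_2,m_1]$. The last condition in \eqref{standing} says that this interval has positive length. With $\tau$ the exit time of $(X,Y)$ from $Q$, put
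\[
J(x,y;u)=\P[\tau=\infty],\qquad V(x,y)=\sup_uJ(x,y;u).
\]
The model of \cite[Section 3.2]{GK} is the special case
\begin{equation}\label{GKbounds}
m_1=\bar\mu+\delta\sigma_2,\qquad m_2=\bar\mu+\delta\sigma_1,\qquad \delta>-\frac{\bar\mu}{\sigma_1+\sigma_2}.
\end{equation}

A \emph{polygonal rule} consists of finitely many straight lines, which divide $Q$ into open cells, and an admissible drift rate for each cell. A control \emph{follows} the rule if it uses this rate whenever $(X,Y)$ is in the cell; on the lines it is unrestricted. The rule is optimal at $(x,y)$ if some control following it is. The push-bottom strategy uses $m_1$ on $\{x<y\}$ and $\bar\mu-m_2$ on $\{x>y\}$.

Let $a_i=2m_i/\sigma_i^2$ be the adjustment coefficient of company $i$ under full support. Fix an admissible constant control $u_0\in(0,\bar\mu)$ and let $c_0=\min\{2u_0/\sigma_1^2,\,2(\bar\mu-u_0)/\sigma_2^2\}$. Under $u_0$ both drifts are positive, so $V\ge J(\cdot\,;u_0)>0$ on $Q$. Moreover, $V$ is nondecreasing in each variable, and the one-dimensional ruin formula gives
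\begin{equation}\label{bounds}
1-e^{-c_0x}-e^{-c_0y}\le V(x,y)\le 1-\max\{e^{-a_1x},e^{-a_2y}\}.
\end{equation}
The upper bound also applies to the conditional survival probability at time $t$, which converges to $1$ on $\{\tau=\infty\}$. Hence, for every control,
\begin{equation}\label{escape}
\min\{X_t,Y_t\}\to\infty\quad\text{a.s.\ on }\{\tau=\infty\}.
\end{equation}
With $L^u=\frac{\sigma_1^2}2\partial_{xx}+\rho\sigma_1\sigma_2\partial_{xy}+\frac{\sigma_2^2}2\partial_{yy}+u\partial_x+(\bar\mu-u)\partial_y$, the Hamilton-Jacobi-Bellman problem reads
\begin{equation}\label{HJB}
\begin{gathered}
\max_uL^uv=L^{\bar\mu-m_2}v+(m_1+m_2-\bar\mu)(v_x-v_y)^+=0\quad\text{in }Q,\\
v=0\ \text{ on }\partial Q,\qquad v\to1\ \text{ as }\min\{x,y\}\to\infty .
\end{gathered}
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\section{The Switching Curve of the Optimal Strategy}\label{sec:curve}

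In this section $|\rho|<1$. The arguments are of a standard kind; for $\rho=0$ the topology of the control regions is studied in \cite{Gtop}. We use the maximum principle, Hopf's lemma, Harnack's inequality and the local $W^{2,p}$ and Schauder estimates as in \cite{GT}.

We begin with verification. Let $v\in C^2(Q)\cap C(\overline Q)$ be a bounded solution of \eqref{HJB}. By \eqref{escape}, $v(X_{t\wedge\tau},Y_{t\wedge\tau})$ converges to the indicator of $\{\tau=\infty\}$. It\^o's formula and localization yield
\begin{equation}\label{verif}
v(x,y)-J(x,y;u)=-\E\int_0^\tau L^{u_t}v(X_t,Y_t)\,dt\ \ge0 .
\end{equation}
Every bounded Borel feedback gives a unique strong solution \cite{Ver}. Equality holds in \eqref{verif} for the feedback $u^*$ that equals $m_1$ on $\{v_x>v_y\}$ and $\bar\mu-m_2$ elsewhere. Hence $v=V$.

Such a solution exists. By \cite[Theorem 12.5]{GT} the differential equation in \eqref{HJB} has a classical solution on $(0,n)^2$ with boundary values $(1-e^{-a_1x})(1-e^{-a_2y})$. By the maximum principle this solution is nonnegative and satisfies both bounds in \eqref{bounds}. Interior estimates give a limit along a subsequence as $n\to\infty$, and the limit solves \eqref{HJB}. So $V$ is a classical solution. We define
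\[
w=V_x-V_y,\qquad S_1=\{w>0\},\qquad S_2=\{w<0\},\qquad \Gamma=\{w=0\},
\]
all sets being taken in $Q$, and call $\Gamma$ the \emph{switching curve}. By Girsanov's theorem the expected occupation measure of $(X,Y)$ before $\tau$ is equivalent to Lebesgue measure on $Q$. Therefore \eqref{verif} shows:
\begin{equation}\label{necessary}
\begin{gathered}
\text{a feedback that is optimal at one initial point}\\
\text{equals $m_1$ a.e.\ on $S_1$ and $\bar\mu-m_2$ a.e.\ on $S_2$.}
\end{gathered}
\end{equation}

By \eqref{bounds} and interior gradient estimates, $\nabla V$ is bounded and tends to $0$ as $\min\{x,y\}\to\infty$. Furthermore, $V$ is $C^1$ up to the open half-axes, and Hopf's lemma gives
\begin{equation}\label{hopf}
w(0,y)>0>w(x,0),\qquad x,y>0 .
\end{equation}
Since $w^+$ is locally Lipschitz, $V\in W^{3,p}_{\rm loc}$ for all $p<\infty$. Differentiating \eqref{HJB} gives $L^{u^*}w=0$ a.e.

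Next we show that $\nabla w\ne0$ on $\Gamma$. Suppose that the closure of a component $O$ of $S_1$ misses the open $y$-axis. By \eqref{hopf}, $\partial O\subset\Gamma\cup\{0\}$. Start the optimal process in $O$ and stop it on leaving $O$. By the It\^o--Krylov formula $w(X,Y)$ is a bounded martingale. Its limit is $0$, by \eqref{escape} and because the origin is a.s.\ not hit. This contradicts $w>0$ in $O$. Hence every component of $S_1$ reaches the open $y$-axis, and \eqref{hopf} implies that $S_1$ is connected. The same holds for $S_2$.

From now on we use \emph{isotropic coordinates} $z\in\R^2\cong\mathbb C$, obtained by a linear map that turns the noise into a standard planar Brownian motion. Let $b_1,b_2$ be the images of the drifts $(m_1,\bar\mu-m_1)$ and $(\bar\mu-m_2,m_2)$. Then $V$ and $w$ are annihilated by $\frac12\Delta+b_i\cdot\nabla$ in $S_i$, and $|\Delta w|\le C|\nabla w|$ a.e. By the similarity principle \cite[Chapter III]{Vek}, $\partial w/\partial z$ is locally a holomorphic function times a continuous function without zeros. As $w$ is not constant, near any $z_0\in\Gamma$ we have
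\[
w(z)=\operatorname{Re}\big(\gamma(z-z_0)^n\big)+o(|z-z_0|^n),\qquad \gamma\ne0,\quad n\ge1 .
\]
If $n\geq 2$, four short segments leave $z_0$ which lie, in cyclic order, in $S_1,S_2,S_1,S_2$. Joining the first and third inside $S_1$ produces a Jordan curve that disconnects $S_2$. Thus $n=1$, that is, $\nabla w(z_0)\neq0$.

To see that $\Gamma$ is analytic we follow \cite{KNS}. After a rigid motion and a scaling of $w$ we may assume $z_0=0$ and $\nabla w(0)=(0,1)$. Define $\psi$ near $0$ by $w(t,\psi(t,r))=r$. Then $\psi\in W^{2,p}$ for all $p<\infty$, and
\begin{equation}\label{hodo}
\psi_r^2\psi_{tt}-2\psi_t\psi_r\psi_{tr}+(1+\psi_t^2)\psi_{rr}=2\psi_r^2\;b_i\cdot(-\psi_t,1),
\end{equation}
with $i=1$ for $r>0$ and $i=2$ for $r<0$. Difference quotients of $\psi$ in $t$ solve linear elliptic equations with the same leading coefficients and with right-hand sides bounded in every $L^p$. Hence $\psi_t\in W^{2,p}$, and by \eqref{hodo} the second derivatives of $\psi$ are H\"older continuous up to $r=0$ from each side. The functions $\psi^\pm(t,r)=\psi(t,\pm r)$, $r\ge0$, solve an analytic elliptic system with the boundary conditions
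\[
\psi^+-\psi^-=0,\qquad \partial_r(\psi^++\psi^-)=0 .
\]
At the origin the principal part of its linearization is the Laplacian, with a Dirichlet condition for the difference and a Neumann condition for the sum. So the complementing condition holds. By Morrey's theorem \cite[Chapter 6]{Mor}, solutions of such systems with H\"older continuous second derivatives are analytic up to the boundary. Hence $\Gamma$, which is locally the graph of $\psi(\cdot,0)$, is analytic.

Finally, suppose that $\Gamma$ contains a segment of a line $\ell$. Since $\Gamma$ is analytic and closed in $Q$, it contains $\ell\cap Q$. This set has an endpoint on $\partial Q$, which by \eqref{hopf} is the origin. The connected sets $S_1,S_2$ lie on opposite sides of $\ell$, and each point of $\Gamma$ is adjacent to both. Hence $\Gamma=\ell\cap Q$. We have proved the following.

\begin{lemma}\label{ray}
Let $|\rho|<1$. Then $\Gamma$ is a real analytic one-dimensional submanifold of $Q$. If it contains a straight segment, then it is a ray from the origin, and $S_1$, $S_2$ are the sectors between this ray and the sides $\{x=0\}$, $\{y=0\}$, respectively.
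\end{lemma}

\section{Independent Endowments with Equal Adjustment Coefficients}\label{sec:zero}

Let $\rho=0$ and $a_1=a_2=a$. Denote by $\lambda=2\bar\mu/(\sigma_1^2+\sigma_2^2)$ the adjustment coefficient of $X+Y$, and set
\begin{equation}\label{explicit}
v(x,y)=1-e^{-a\min\{x,y\}}-a\,e^{-\lambda(x+y)}\int_0^{\min\{x,y\}}e^{(2\lambda-a)r}\,dr .
\end{equation}
For $x\le y$ and $a\ne2\lambda$ this is a linear combination of $1$, $e^{-ax}$ and the two functions $e^{-px-\lambda y}$ with $p\in\{\lambda,a-\lambda\}$. Since $m_1=a\sigma_1^2/2$, for both values of $p$ we have
\[
\frac{\sigma_1^2}2\,p(p-a)+\frac{\sigma_2^2}2\lambda^2-(\bar\mu-m_1)\lambda=\frac{\sigma_1^2+\sigma_2^2}2\lambda^2-\bar\mu\lambda=0 .
\]
Thus $L^{m_1}v=0$ on $\{x<y\}$, and by continuity in the parameters this remains true for $a=2\lambda$. Moreover,
\[
v_x-v_y=a\,e^{-ax}\big(1-e^{-\lambda(y-x)}\big)\ge0,\qquad x\le y .
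\]
Exchanging the companies changes neither $a$ nor $\lambda$, so $L^{\bar\mu-m_2}v=0$ and $v_x\le v_y$ on $\{x>y\}$. The function $v$ is the even reflection in the diagonal of a smooth function whose normal derivative vanishes there. Hence $v\in C^2(Q)$. It is bounded and satisfies the boundary conditions in \eqref{HJB}, so the verification argument gives the following result.

\begin{theo}\label{zero}
Let $\rho=0$ and $m_1/\sigma_1^2=m_2/\sigma_2^2$. Then the push-bottom strategy is optimal and the value function is given by \eqref{explicit}.
\end{theo}

\begin{remark}
An example is $\sigma_1=1$, $\sigma_2=2$, $\bar\mu=2$ and $u\in[-2,1]$. The value function is symmetric although the model is not, and the switching line is $x=y$ rather than $x/\sigma_1=y/\sigma_2$. The case $\sigma_1=\sigma_2$ is the setting of \cite{MS,G19}; for $a=2$, $\lambda=1$ we recover the formula of McKean and Shepp.
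\end{remark}

\section{Imperfect Correlation: $|\rho|<1$}\label{sec:main}

We now show that there is no further exception. \emph{In Sections \ref{sub:geo}--\ref{sub:distinct} we assume that $|\rho|<1$ and that $\Gamma$ is a ray from the origin.}

\subsection{The Geometry of the Two Sectors}\label{sub:geo}

In isotropic coordinates $Q$ is a wedge with opening $\arccos(-\rho)$. Put
\[
\nu=\frac{\pi}{\arccos(-\rho)}>1,
\]
and let $\beta_i$ be the opening of $S_i$. For each $i$ choose an orthonormal frame, with polar coordinates $(r,\theta)$, in which $\Gamma=\{\theta=0\}$ and $S_i=\{0<\theta<\beta_i\}$. The endowment of company $i$ is then $\sigma_i\,n_i\cdot z$ with $n_i=(\sin\beta_i,-\cos\beta_i)$.

Let $d_1$ be the unit vector in the direction of the image of $(-1,1)$, and let $d_2=-d_1$. As $d_i$ points from $\Gamma$ into $S_i$, in frame $i$ we have $d_i=(\cos\omega_i,\sin\omega_i)$ with $\omega_i\in(0,\pi)$. A transfer changes both endowments by the same absolute amount, so $\sigma_1n_1\cdot d_1=\sigma_2n_2\cdot d_2$. Hence
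\begin{equation}\label{angles}
\omega_1+\omega_2=\pi,\qquad \sigma_1\sin(\omega_1-\beta_1)=\sigma_2\sin(\omega_2-\beta_2).
\end{equation}
The condition $w=0$ means that $d_i\cdot\nabla V=0$ on $\Gamma$.

The behavior at the vertex ties $\omega_i$ to $\beta_i$. Fix $z_1$ in the wedge and consider $V(\varepsilon z)/V(\varepsilon z_1)$ for $\varepsilon\le1$. These functions solve elliptic equations with drift $O(\varepsilon)$. By monotonicity of $V$ and Harnack's inequality along the ray through $z_1$, they are uniformly bounded on bounded subsets of the wedge. Along a sequence $\varepsilon\to0$ they therefore converge, locally in $C^1$ on the closed wedge without its vertex. The limit is a positive harmonic function that vanishes on the sides and is bounded near the vertex. Mapping the wedge conformally to a half-plane shows that it is a multiple of $r^\nu\sin(\nu(\beta_i-\theta))$. Its derivative in the direction $d_i$ vanishes at $\theta=0$, which gives $\sin(\nu\beta_i-\omega_i)=0$. Both angles lie in $(0,\pi)$, so
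\begin{equation}\label{corner}
\omega_i=\nu\beta_i .
\end{equation}

The unit vector in the direction of the gradient of $x+y$ is $(\sin\omega_i,-\cos\omega_i)$. Both drifts have the component
\[
M=\bar\mu\,(\sigma_1^2+2\rho\sigma_1\sigma_2+\sigma_2^2)^{-1/2}>0
\]
in this direction. Put $R_i=|b_i|$ and define $\zeta_i\in(0,\pi)$, $\vartheta_i$ and $\kappa_i$ by
\[
R_i\cos\zeta_i=-b_i\cdot d_i,\qquad R_i\sin\zeta_i=M,\qquad \vartheta_i=\omega_i+\zeta_i,\qquad \kappa_i=\omega_i-\zeta_i .
\]
Then $b_i=-R_i(\cos\vartheta_i,\sin\vartheta_i)$ in frame $i$. From $\sigma_in_i\cdot b_i=m_i>0$ we get
\begin{equation}\label{drift}
R_i\sin(\vartheta_i-\beta_i)=\frac{m_i}{\sigma_i},\qquad \beta_i<\vartheta_i<\pi+\beta_i .
\end{equation}
In particular, $\kappa_i$ and $\vartheta_i-2\beta_i$ lie in $(-\pi,\pi)$. Since $m_1+m_2>\bar\mu$, the vector $b_2-b_1$ is a positive multiple of $d_1$. Thus $\cot\zeta_1+\cot\zeta_2>0$, that is,
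\begin{equation}\label{zeta}
\zeta_1+\zeta_2<\pi .
\end{equation}

\subsection{The Laplace Transform along the Ray}\label{sub:laplace}

We work in $S_1$ and drop the index; everything applies to $S_2$ after exchanging the companies. Let $U_0=1-e^{-a_1x}$. We first claim that
\begin{equation}\label{decay}
|V-U_0|+|\nabla(V-U_0)|\le Ce^{-c|z|}\quad\text{in }S_1 .
\end{equation}
Use the control $m_1$ up to time $T=y/(2m_1)$ and $u_0$ afterwards. Then $X$ reaches zero before $T$ with probability at most $e^{-a_1x}$. Also $X_t\ge u_0t+\sigma_1W_t$ and $Y_t\ge y/2+(\bar\mu-u_0)t+\sigma_2\widehat W_t$. So the probability that $X$ reaches zero after $T$, or that $Y$ ever does, is at most $Ce^{-cy}$. With \eqref{bounds} we get $0\le U_0-V\le Ce^{-cy}$ on $Q$. Moreover, $L^{u^*}(V-U_0)=(m_1-u^*)a_1e^{-a_1x}$ vanishes on $S_1$ and is $O(e^{-c|z|})$ within distance one of $\Gamma$. Local gradient estimates now give \eqref{decay}.

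Let $f(r)$ be the value of $V$ on $\Gamma$, and $g(r)$ its inward normal derivative on $\{\theta=\beta\}$, at distance $r$ from the vertex. Both functions are positive and bounded, and by \eqref{decay} they converge exponentially fast to positive limits. Hence
\[
\Phi(s)=s\int_0^\infty e^{-sr}f(r)\,dr,\qquad \Psi(s)=s\int_0^\infty e^{-sr}g(r)\,dr
\]
extend holomorphically to $\operatorname{Re}s>-c$ and are positive on $[0,\infty)$. \emph{The function $\Phi$ is the same for both sectors.}

For $\varphi\in\mathbb C$ put $\xi=R(\cos\vartheta-\cos\varphi,\ \sin\vartheta+\sin\varphi)$. The components of $\xi$ along the two sides of the sector are
\[
s(\varphi)=R(\cos\vartheta-\cos\varphi),\qquad \tilde s(\varphi)=R\big(\cos(\vartheta-\beta)-\cos(\varphi+\beta)\big).
\]
We have $\xi\cdot\xi+2b\cdot\xi=0$. Therefore the field $e^{-\xi\cdot z}\big(\nabla U+(\xi+2b)U\big)$ is divergence free whenever $\frac12\Delta U+b\cdot\nabla U=0$. If the field is bounded and decays exponentially, its fluxes through the two sides add up to zero.

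For $U=V-U_0$ this applies to all $\varphi$ near $2\pi-\vartheta$, where $\xi=0$. For $U=U_0$ it applies to $\varphi=\pi-\beta/2+\mathrm it$ with large real $t$, because then $s$ and $\tilde s$ have positive real parts. The two fluxes for $U_0$ are rational functions of $\xi$, so their continuations cancel for all $\varphi$. We add the two identities. On $\Gamma$ the inward normal derivative of $V$ is $-f'\cot\omega$, and $f(0)=0$. On the other side $V=0$. For $\varphi$ near $2\pi-\vartheta$ we obtain
\[
\frac{\Psi(\tilde s)}{\tilde s}=\big(\xi_1\cot\omega-\xi_2+2R\sin\vartheta\big)\frac{\Phi(s)}s=\frac{R\big(\cos\zeta-\cos(\varphi-\omega)\big)}{\sin\omega}\,\frac{\Phi(s)}s .
\]
Set $F(\varphi)=\Phi(s(\varphi))$ and $G(\varphi)=\Psi(\tilde s(\varphi))$. Factorizing the three differences of cosines gives
\begin{equation}\label{FG}
G=KF,\qquad K(\varphi)=\frac{2R}{\sin\omega}\,\sin\frac{\varphi-\kappa}2\,\sin\frac{\varphi-\vartheta+2\beta}2 .
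\end{equation}

On the closed interval $I$ with endpoints $\vartheta$ and $2\pi-\vartheta$ we have $s\ge0$. There $F$ is analytic, positive and symmetric about $\pi$. Likewise, on $\tilde I=[\vartheta-2\beta,\,2\pi-\vartheta]$ the function $G$ is analytic, positive and symmetric about $\pi-\beta$. By \eqref{FG} and reflection about $\pi$, $F$ continues meromorphically to a neighborhood of $[\pi-\beta,\pi+\beta]$. The two symmetries give, for $\varphi$ near $\pi-\beta$,
\begin{equation}\label{difference}
F(\varphi)=F(\varphi+2\beta)\;\frac{\sin\frac{\varphi+\vartheta}2\;\sin\frac{\varphi+\kappa+2\beta}2}{\sin\frac{\varphi-\kappa}2\;\sin\frac{\varphi-\vartheta+2\beta}2}.
\end{equation}
This equation continues $F$, and with it $G$, meromorphically to a neighborhood of $\R$. The symmetries, \eqref{FG} and \eqref{difference} persist by the identity theorem.

Let $\ord(\varphi)$ be the order of the pole of $F$ at $\varphi$, zeros being counted negatively. Write $[p]$ for the indicator function of the point $p$ and put
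\begin{equation}\label{D}
D=\sum_{j\ge0}\Big([\kappa-2j\beta]+[\vartheta-2(j+1)\beta]-[-\vartheta-2j\beta]-[-\kappa-2(j+1)\beta]\Big).
\end{equation}
All points in this sum are smaller than $\pi$, and all except possibly $\kappa$ and $\vartheta-2\beta$ are smaller than $\pi-2\beta$. We claim that
\begin{equation}\label{ord}
\ord(\varphi)=\sum_{n\ge0}D(\varphi+2\pi n),\qquad\varphi\le\pi .
\end{equation}
The zeros of $K$ in $(-\pi,\pi]$ are $\kappa$ and $\vartheta-2\beta$, and both are smaller than $2\pi-\vartheta$. Each point of $[\pi-\beta,\pi]$ lies in $\tilde I$ or in $I\cap[2\pi-\vartheta,\pi]$. Hence $G$ has no zero and no pole on $[\pi-\beta,\pi]$, and by symmetry none on $[\pi-2\beta,\pi]$. On this interval \eqref{FG} gives $\ord=[\kappa]+[\vartheta-2\beta]$, which is \eqref{ord}.

The four sines in \eqref{difference} vanish on $p+2\pi\mathbb Z$ for $p=-\vartheta,\,-\kappa-2\beta,\,\kappa,\,\vartheta-2\beta$, and in each case $p+2\pi>\pi-2\beta$. So for $\varphi<\pi-2\beta$ only the zeros $p-2\pi n$ with $n\ge0$ occur. Both sides of \eqref{ord} therefore change by the same amount from $\varphi+2\beta$ to $\varphi$, and the claim follows by induction.

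The map $s$ sends $(0,\pi)$ diffeomorphically onto $(s^*,s^*+2R)$, where $s^*=R(\cos\vartheta-1)<0\le s^*+2R$. We restore the index and record the outcome.

\begin{lemma}\label{poles}
For $i=1,2$ the function $\Phi$ continues meromorphically along $(s_i^*,\infty)$. There is a function $F_i$, meromorphic near $\R$ and symmetric about $\pi$, such that
\[
F_i(\varphi)=\Phi\big(s_i^*+2R_i\sin^2(\varphi/2)\big),\qquad 0<\varphi\le\pi .
\]
Its zeros and poles are given by \eqref{D} and \eqref{ord}. In particular, $\ord_i=D_i$ on $(-\pi,\pi)$.
\end{lemma}

Each sector thus offers a possible branch point $s_i^*$ of $\Phi$. We distinguish whether these two points coincide.

\subsection{Equal Branch Points}\label{sub:equal}

Assume $s_1^*=s_2^*=-q_0^2$ with $q_0>0$. We show that the model is symmetric.

The map $q_i(\varphi)=\sqrt{2R_i}\sin(\varphi/2)$ is increasing on $(-\pi,\pi)$, and its image contains $(-q_0,q_0)$. The functions $F_i\circ q_i^{-1}$ agree on $(0,q_0)$, hence on $(-q_0,q_0)$. Consequently,
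\begin{equation}\label{match}
D_1\circ q_1^{-1}=D_2\circ q_2^{-1}\quad\text{on }(-q_0,q_0).
\end{equation}
We compare three points of $D_i$ in turn.

\emph{The point $\kappa_i$.} Define the positive numbers
\[
A_i=\sqrt{2R_i}\,\sin\frac{\omega_i}2\cos\frac{\zeta_i}2,\qquad B_i=\sqrt{2R_i}\,\cos\frac{\omega_i}2\sin\frac{\zeta_i}2 .
\]
Then $A_i+B_i=q_0$ and $A_iB_i=\frac12M\sin\omega_i$, and neither depends on $i$. Hence $\{A_1,B_1\}=\{A_2,B_2\}$. By \eqref{angles} and \eqref{zeta},
\[
\frac{B_1B_2}{A_1A_2}=\tan\frac{\zeta_1}2\tan\frac{\zeta_2}2<1 ,
\]
which excludes $(A_1,B_1)=(B_2,A_2)$. So $A_1=A_2=:A$ and $B_1=B_2=:B$. Since $q_i(\kappa_i)=A-B$ for both $i$, equation \eqref{match} remains true with $D_i-[\kappa_i]$ in place of $D_i$.

\emph{The point $\vartheta_i-2\beta_i$.} By \eqref{drift} and \eqref{D} this is the largest point in the support of $D_i-[\kappa_i]$. It lies in $(-\pi,\pi)$, and
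\[
q_0^2-q_i(\vartheta_i-2\beta_i)^2=2R_i\sin\beta_i\sin(\vartheta_i-\beta_i)>0 .
\]
Therefore $\bar q:=q_i(\vartheta_i-2\beta_i)$ does not depend on $i$. Put $k=1-2/\nu\in(-1,1)$ and $\chi_i=\omega_i/2\in(0,\pi/2)$. By \eqref{corner},
\begin{equation}\label{pm}
q_i(\omega_i-2\beta_i\pm\zeta_i)=A\,h_s(\chi_i)\pm B\,h_c(\chi_i),\qquad h_s(\chi)=\frac{\sin k\chi}{\sin\chi},\quad h_c(\chi)=\frac{\cos k\chi}{\cos\chi}.
\end{equation}
Logarithmic differentiation shows that on $(0,\pi/2)$ the positive function $h_c$ is strictly increasing. It also shows that $h_s$ is nondecreasing if $k\ge0$, and that $h_s/h_c=\tan(k\chi)/\tan\chi$ is strictly increasing if $k<0$. For $\nu\ge2$ we conclude at once that $\omega_1=\omega_2$.

\emph{The point $\kappa_i-2\beta_i$.} Let $\nu<2$ and suppose that $\omega_1<\omega_2$, say. Since $\bar q/h_c(\chi_i)=B+A(h_s/h_c)(\chi_i)$, we have $\bar q/h_c(\chi_1)<\bar q/h_c(\chi_2)$. As $h_c(\chi_1)<h_c(\chi_2)$, this forces $\bar q<0$. Thus $\vartheta_i<2\beta_i$, and so
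\[
\zeta_i<\beta_i<\omega_i,\qquad i=1,2 .
\]
These inequalities show that $\kappa_i-2\beta_i$ exceeds $\vartheta_i-4\beta_i$, $-\vartheta_i$ and $-\kappa_i-2\beta_i$. It is therefore the largest point in the support of $D_i'=D_i-[\kappa_i]-[\vartheta_i-2\beta_i]$, and \eqref{match} holds for $D_i'$ as well.

From $\omega_1<\pi/2$ we get $\zeta_1+\beta_1<\pi$. Hence $\kappa_1-2\beta_1>-\pi$ and
\[
q_0^2-q_1(\kappa_1-2\beta_1)^2=2R_1\sin(\omega_1-\beta_1)\sin(\zeta_1+\beta_1)>0 .
\]
By \eqref{match} the support of $D_2'$ contains a point of $(-\pi,\pi)$ at which $q_2>-q_0$. Its largest point $\kappa_2-2\beta_2$ then also lies in $(-\pi,\pi)$, with $q_2$-value in $(-q_0,\bar q)$. Comparing largest points gives $q_1(\kappa_1-2\beta_1)=q_2(\kappa_2-2\beta_2)$. So both expressions in \eqref{pm} are independent of $i$. Subtracting them yields $h_c(\chi_1)=h_c(\chi_2)$, a contradiction.

Hence $\omega_1=\omega_2=\pi/2$ for every $\nu>1$. Then $\beta_1=\beta_2$ by \eqref{corner}, and $\tan(\zeta_i/2)=B/A$ gives $\zeta_1=\zeta_2$ and $R_1=R_2$. Now \eqref{angles} and \eqref{drift} show that $\sigma_1=\sigma_2$ and $m_1=m_2$.

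\subsection{Different Branch Points}\label{sub:distinct}

Assume that $s_1^*<s_2^*$, say. We show that we are in the setting of Section \ref{sec:zero}.

By Lemma \ref{poles} for $i=1$, the function $\Phi$ is meromorphic at $s_2^*$. Hence $F_2$ is even. Being also symmetric about $\pi$, it is $2\pi$-periodic, and \eqref{ord} gives $D_2=0$ on $(-\infty,-\pi]$. So $D_2$ has finite support in $(-\pi,\pi)$, where it counts the poles and zeros of an even function. Its total mass is therefore an even integer. By \eqref{D} this mass equals
\[
\lim_{\varepsilon\downarrow0}\sum_\varphi D_2(\varphi)e^{\varepsilon\varphi}
=\lim_{\varepsilon\downarrow0}\frac{e^{\varepsilon\kappa_2}+e^{\varepsilon(\vartheta_2-2\beta_2)}-e^{-\varepsilon\vartheta_2}-e^{-\varepsilon(\kappa_2+2\beta_2)}}{1-e^{-2\varepsilon\beta_2}}=\frac{2\omega_2}{\beta_2}=2\nu .
\]
Thus $\nu\in\{2,3,\dots\}$. For both sectors \eqref{D} now telescopes to
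\[
D_i=\sum_{j=1}^\nu\big([\vartheta_i-2j\beta_i]+[2j\beta_i-\vartheta_i]\big),
\]
and all these points lie in $(-\pi,\pi)$. Put $s_{i,j}=R_i\big(\cos\vartheta_i-\cos(\vartheta_i-2j\beta_i)\big)$. Counted with multiplicity, the poles of $\Phi$ in $[s_2^*,\infty)$ are $s_{2,1},\dots,s_{2,\nu}$. Its poles in the larger interval $(s_1^*,\infty)$ are among $s_{1,1},\dots,s_{1,\nu}$. Adding $s_{i,0}=0$ we obtain
\begin{equation}\label{multiset}
\{s_{1,0},\dots,s_{1,\nu}\}=\{s_{2,0},\dots,s_{2,\nu}\}\quad\text{as multisets.}
\end{equation}

We compare the first two moments of these multisets. With $k_j=1-2j/\nu$ and $e_j(\beta)=2\sin(j\beta)\sin((\nu-j)\beta)$ we have
\[
s_{i,j}+M\sin\omega_i=-R_i\cos\zeta_i\;e_j(\beta_i)+M\sin(k_j\omega_i).
\]
The shift $M\sin\omega_i$ does not depend on $i$. Under $j\mapsto\nu-j$ the first term on the right is even and the second is odd. Hence, by \eqref{multiset}, neither $P=R_i\cos\zeta_i\sum_je_j(\beta_i)$ nor
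\begin{equation}\label{second}
P^2\,N(\beta_i)+(M\sin\omega_i)^2\sum_{j=0}^\nu\frac{\sin^2(k_j\omega_i)}{\sin^2\omega_i},\qquad\text{where } N=\frac{\sum_je_j^2}{(\sum_je_j)^2},
\end{equation}
depends on $i$.

The function $N$ is nondecreasing on $(0,\pi/\nu)$. Indeed, for $0<j<\nu$ let
\[
l_j=e_j'/e_j=j\cot(j\beta)+(\nu-j)\cot((\nu-j)\beta).
\]
As $t\cot t$ is concave on $(0,\pi)$, $l_j$ is nonincreasing in $|k_j|$. So is $e_j=\cos(k_j\nu\beta)-\cos(\nu\beta)>0$. Therefore
\[
(\log N)'=\frac{\sum_{0<j,n<\nu}e_je_n(e_j-e_n)(l_j-l_n)}{\sum_je_j^2\,\sum_je_j}\ge0 .
\]

Let $\nu\ge3$. For $0<|k|<1$ the function $\sin^2(k\omega)/\sin^2\omega$ is strictly increasing on $(0,\pi)$, and $k_1$ is in this range. Hence \eqref{second} is strictly larger for the sector with the larger opening, and so $\beta_1=\beta_2$. The equality of the two values of $P$ then gives $R_1\cos\zeta_1=R_2\cos\zeta_2$. Thus $R_i$, $\zeta_i$ and $\omega_i$ do not depend on $i$, contradicting $s_1^*<s_2^*$.

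It follows that $\nu=2$, that is, $\rho=0$. Here $s_{i,2}=-2M\sin\omega_i$ is the same for both sectors, so \eqref{multiset} gives $s_{1,1}=s_{2,1}$. By \eqref{drift},
\[
s_{i,1}=-2R_i\sin(\vartheta_i-\beta_i)\sin\beta_i=-a_i\,\sigma_i\sin\beta_i ,
\]
and $\sigma_1\sin\beta_1=\sigma_2\sin\beta_2$ by \eqref{angles} and \eqref{corner}. We conclude that $a_1=a_2$.

\subsection{The Classification}

By Lemma \ref{ray} and Sections \ref{sub:equal} and \ref{sub:distinct}, a straight segment in $\Gamma$ can occur only in the symmetric model or in the setting of Theorem \ref{zero}. Conversely, push-bottom is optimal in both cases; for the symmetric model this is \cite[Theorem 2.2]{GK} after rescaling. By \eqref{necessary} and Lemma \ref{ray}, $\Gamma$ is then the diagonal.

Finally, suppose that a polygonal rule is optimal at one point. The state spends no time on the lines, so the rule is a feedback and \eqref{necessary} applies. Every point of $\Gamma$ is adjacent to both $S_1$ and $S_2$, so $\Gamma$ meets no cell. It is thus contained in finitely many lines and contains a segment. This completes the proof of our main result.

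\begin{theo}\label{main}
Assume \eqref{standing} and $|\rho|<1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The switching curve contains a straight segment.
\item[(b)] Some polygonal rule is optimal for at least one initial point.
\item[(c)] The push-bottom strategy is optimal for all initial points.
\item[(d)] Either $\sigma_1=\sigma_2$ and $m_1=m_2$, or $\rho=0$ and $m_1/\sigma_1^2=m_2/\sigma_2^2$.
\end{enumerate}
\end{theo}

\begin{remark}
If (d) fails, analyticity implies that the curvature of $\Gamma$ vanishes only at isolated points. This applies to the model of \cite{Gtop}, where $\rho=0$, $m_1=m_2=\bar\mu=1$ and $\sigma_1\ne\sigma_2$. Observe also that the two families in (d) react differently to correlation. In the symmetric model push-bottom is optimal for every $\rho$, whereas for $\sigma_1\neq\sigma_2$ its optimality is destroyed by an arbitrarily small correlation.
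\end{remark}

\section{Perfectly Negative Correlation: $\rho=-1$}\label{sec:neg}

Let $\rho=-1$ and $\sigma_1<\sigma_2$. Here the loss caused by a straight switching line can be estimated from below. Consider
\[
H_t=\frac{X_t}{\sigma_1}+\frac{Y_t}{\sigma_2},\qquad \Theta_t=\frac{X_t}{\sigma_1H_t},\qquad h(u)=\frac u{\sigma_1}+\frac{\bar\mu-u}{\sigma_2}.
\]
Before ruin we have $\Theta_t\in(0,1)$ and
\[
dH_t=h(u_t)\,dt,\qquad d\Theta_t=\frac1{H_t}\Big(dW_t+\big(u_t/\sigma_1-\Theta_th(u_t)\big)dt\Big).
\]
The function $h$ is strictly increasing, and $h(m_1)>0$. Put $\Lambda=\pi^2/(2h(m_1))$.

We first bound $V$ from below. Let $Z$ be a Brownian motion with unit variance and constant drift $v$, and let $\ell_t=\ell_0+kt$ with $k>0$ and $0<Z_0<\ell_0\le1$. By the classical Appell transformation, or directly by It\^o's formula,
\[
\ell_t^{-1/2}\exp\Big(-\frac{\pi^2}{2k\ell_t}+\frac{kZ_t^2}{2\ell_t}-vZ_t+\frac{v^2t}2\Big)\sin\frac{\pi Z_t}{\ell_t}
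\]
is a local martingale. Optional stopping shows that $Z$ stays in $(0,\ell_t)$ up to time $1$ with probability at least $c\,e^{-\pi^2/(2k\ell_0)}\sin(\pi Z_0/\ell_0)$, where $c$ depends only on $k$ and $v$.

Fix $\Theta_0$ and $0<\gamma<\min\{\Theta_0,1-\Theta_0\}$. Use the control $m_1$ up to time $1$ and apply the estimate to $Z=X/\sigma_1-\gamma H$ and $\ell=(1-2\gamma)H$. On the event in question both $X_1/\sigma_1$ and $Y_1/\sigma_2$ exceed $\gamma h(m_1)$. Continuing with $u_0$ we obtain
\begin{equation}\label{lower}
V(x,y)\ge c\,\exp\Big(-\frac{\Lambda}{(1-2\gamma)^2H_0}\Big),\qquad H_0\le1,
\end{equation}
with $c$ independent of $H_0$.

Now take a polygonal rule. For small $\bar H$, only lines through the origin meet the triangle $Q\cap\{H\le\bar H\}$. By the occupation times formula $\Theta$ spends no time at a given level. So in this triangle a control following the rule satisfies $u_t=\hat u(\Theta_t)$ for a.e.\ $t$, with a step function $\hat u$.

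Suppose first that $\hat u<m_1$ on some interval. For $\eta\ge0$ let $\phi_\eta\in C^1[0,1]$ be the piecewise smooth solution of
\[
\tfrac12\phi''+\big((\Lambda+\eta)h(\hat u)+\eta\big)\phi=0,\qquad\phi(0)=\eta,\quad\phi'(0)=1 .
\]
We have $2\Lambda h(\hat u)\le\pi^2$, with strict inequality on an interval. Sturm's comparison with $\sin\pi\theta$ shows that $\phi_0>0$ on $(0,1]$. By continuous dependence in $C^1$ we can fix $\eta>0$ with $\phi_\eta>0$ on $[0,1]$. The drift of $e^{-(\Lambda+\eta)/H}\phi_\eta(\Theta)$ is
\[
e^{-(\Lambda+\eta)/H}H^{-2}\big(-\eta\,\phi_\eta(\Theta)+O(H)\big),
\]
which is negative for $H\le\bar H$ once $\bar H$ is decreased. By \eqref{escape}, survival requires that $H$ reaches $\bar H$ before ruin. Optional stopping gives
\begin{equation}\label{upper}
J(x,y;u)\le C\,e^{-(\Lambda+\eta)/H_0},\qquad H_0\le\bar H .
\end{equation}
Choosing $\gamma$ so small that $\Lambda(1-2\gamma)^{-2}\le\Lambda+\eta/2$, we get $J/V\le Ce^{-\eta/(2H_0)}$ from \eqref{lower} and \eqref{upper}.

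Suppose next that $\hat u\equiv m_1$ and that the rule is optimal at every point. By the dynamic programming principle, $V(X_{t\wedge\tau},Y_{t\wedge\tau})$ is a supermartingale for every control and a martingale for an optimal one. Hence in the triangle $V$ solves $L^{m_1}V=0$, with zero data on the axes and bounded data on $\{H=\bar H\}$. In the variables $(H,x/\sigma_1)$ this is a backward heat equation with constant drift. So $V$ is smooth up to the axes for $0<H<\bar H$, and the parabolic Hopf lemma gives $V_y>0=V_x$ on the $x$-axis. At nearby interior points
\[
L^{\bar\mu-m_2}V=(m_1+m_2-\bar\mu)(V_y-V_x)>0,
\]
which contradicts the supermartingale property. Altogether we have the following result.

\begin{theo}\label{neg}
Assume \eqref{standing}, $\rho=-1$ and $\sigma_1<\sigma_2$. Then no polygonal rule is optimal for all initial points.

Moreover, suppose that a polygonal rule uses a rate below $m_1$ on a cell whose closure contains the origin, as does every rule that switches along a ray from the origin into $Q$. Then there is $c>0$ such that for every $(x,y)\in Q$, all sufficiently small $\varepsilon>0$ and every control $u$ following the rule,
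\[
J(\varepsilon x,\varepsilon y;u)\le\exp\Big(-\frac{c}{\varepsilon(x+y)}\Big)\,V(\varepsilon x,\varepsilon y).
\]
\end{theo}

We return to the bounds \eqref{GKbounds}. For them,
\[
m_1\sigma_2^2-m_2\sigma_1^2=(\sigma_2-\sigma_1)\big(\bar\mu(\sigma_1+\sigma_2)+\delta(\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2)\big),
\]
and the second factor exceeds $\bar\mu\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. So condition (d) of Theorem \ref{main} holds only for $\sigma_1=\sigma_2$. On the other hand, \cite[Theorems 2.2 and 3.3]{GK} show that switching along $x/\sigma_1=y/\sigma_2$ is optimal if $\sigma_1=\sigma_2$ or $\rho=1$. Together with Theorems \ref{main} and \ref{neg}, this shows that their hypotheses cannot be weakened.

\begin{coro}
Let $\rho\in[-1,1]$ and let the transfer bounds be given by \eqref{GKbounds}. There is a polygonal rule that is optimal for all initial points if and only if $\sigma_1=\sigma_2$ or $\rho=1$.
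\end{coro}

\begin{remark}
For bounds other than \eqref{GKbounds} we have not treated $\rho=1$, nor $\rho=-1$ with $\sigma_1=\sigma_2$. For $|\rho|<1$, Theorem \ref{main} shows that outside the two families every polygonal rule has a positive loss, but it does not estimate the size of this loss.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AHK} S.~Ankirchner, R.~Hesse and M.~Klein. On the joint survival probability of two collaborating firms. \emph{J. Appl. Probab.}, published online 2023.
\bibitem{BM} M.~Bousquet-M\'elou, A.~Elvey Price, S.~Franceschi, C.~Hardouin and K.~Raschel. On the stationary distribution of reflected Brownian motion in a wedge: differential properties. arXiv:2101.01562.
\bibitem{DM} A.~B. Dieker and J.~Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. \emph{Electron. Commun. Probab.} 14 (2009), 1--16.
\bibitem{EFH} P.~A. Ernst, S.~Franceschi and D.~Huang. Escape and absorption probabilities for obliquely reflected Brownian motion in a quadrant. \emph{Stochastic Process. Appl.} 142 (2021), 634--670.
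\bibitem{FF} J.~Flin and S.~Franceschi. Reflected Brownian motion in a wedge: sum-of-exponential absorption probability at the vertex and differential properties. arXiv:2403.12661.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{G19} P.~Grandits. On the gain of collaboration in a two dimensional ruin problem. \emph{Eur. Actuar. J.} 9 (2019), 635--644.
\bibitem{Gsing} P.~Grandits. A singularly perturbed ruin problem for a two dimensional Brownian motion in the positive quadrant. Preprint version, 2020, \url{https://fam.tuwien.ac.at/~pgrand/sing_pert.pdf}.
\bibitem{Gtop} P.~Grandits. Some global topological properties of a free boundary problem appearing in a two dimensional controlled ruin problem. Preprint version, 2022, \url{https://fam.tuwien.ac.at/~pgrand/topology_sets.pdf}.
\bibitem{GK} P.~Grandits and M.~Klein. Ruin probability in a two-dimensional model with correlated Brownian motions. arXiv:2004.13601.
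\bibitem{KNS} D.~Kinderlehrer, L.~Nirenberg and J.~Spruck. Regularity in elliptic free boundary problems I. \emph{J. Analyse Math.} 34 (1978), 86--119.
\bibitem{MS} H.~P. McKean and L.~A. Shepp. The advantage of capitalism vs.\ socialism depends on the criterion. \emph{J. Math. Sci.} 139 (2006), 6589--6594.
\bibitem{Mor} C.~B. Morrey. \emph{Multiple Integrals in the Calculus of Variations}. Springer, 1966.
\bibitem{Vek} I.~N. Vekua. \emph{Generalized Analytic Functions}. Pergamon Press, 1962.
\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.} 39 (1981), 387--403.
\end{thebibliography}

\end{document}
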